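\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\dv}{\operatorname{div}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Which boundary measurements come from a conductivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The non-convex variational problems associated with inverse conductivity are designed to recover a coefficient from finitely many voltage-current pairs, and it is usually taken for granted that such a coefficient exists. We determine when it does. In dimension at least three, a finite family of smooth, nowhere flat pairs is produced exactly by a smooth scalar conductivity if and only if it satisfies Hopf's lemma and a family of linear monotonicity inequalities. In particular, the currents that can respond to given voltages form an explicit convex cone. We also compute the infimum of the variational problem for arbitrary smooth data: it is a Kantorovich norm.
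\end{abstract}

\maketitle

\section{Introduction}
The inverse problem in conductivity consists in finding the coefficient of an elliptic equation from boundary measurements. Let $\Omega\subset\R^N$ be a smooth bounded domain with connected boundary $\Sigma$ and outer normal $\nu$. After $m$ experiments one has voltages and currents
$$
f=(f_1,\dots,f_m):\Sigma\to\R^m,\qquad g=(g_1,\dots,g_m):\Sigma\to\R^m,
$$
and one looks for a positive function $\gamma$ and a map $u:\Omega\to\R^m$ with
\begin{equation}\label{problem}
\dv(\gamma\nabla u)=0\hbox{ in }\Omega,\qquad u=f,\quad \gamma\,\partial_\nu u=g\hbox{ on }\Sigma.
\end{equation}
We abbreviate this as $\Lambda_\gamma f=g$, where $\Lambda_\gamma$ is the Dirichlet-to-Neumann map. There is a variational problem attached to \eqref{problem}:
\begin{equation}\label{var}
\hbox{Minimize in }(u,J):\quad\int_\Omega|\nabla u|\,|J|\,dx
\end{equation}
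among $u\in H^1(\Omega;\R^m)$ and $J\in L^2(\Omega;\R^{m\times N})$ with $\dv J=0$ in $\Omega$, and $u=f$, $J\nu=g$ on $\Sigma$. All norms of vectors and matrices are Euclidean. This is the functional of Kohn and Vogelius (\cite{KV}) after $\gamma$ has been eliminated. For $N=2$ and $m=1$ it is the example that motivates Pedregal's work on inverse quasiconvexification (\cite{Pe}, see also \cite{MP}), where the relaxed integrand is computed and the question of when minimizers exist is raised.

The integrand in \eqref{var} dominates the null Lagrangian $\nabla u:J$, whose integral is $\int_\Sigma f\cdot g$. Their coincidence set is the closure of the set where $J=\gamma\nabla u$ with $\gamma>0$. Solutions of \eqref{problem} are therefore minimizers. Relaxing the integrand does not, however, tell us for which boundary data the coincidence set can be reached. That is our question:
\begin{quote}
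Given $f$ and $g$, decide from these functions alone whether some conductivity produces them.
\end{quote}
It has two parts:
\begin{enumerate}
\item describe the data for which \eqref{problem} has an exact solution; and
\item for all data, find the infimum of \eqref{var}.
\end{enumerate}
We answer both for $N\ge3$ and any number of measurements.

Some terminology is needed. A field $h\in L^1(\Sigma;\R^m)$ is \emph{$f$-monotone} if
$$
(h(x)-h(y))\cdot(f(x)-f(y))\ge0\quad\hbox{for a.e. }(x,y)\in\Sigma\times\Sigma.
$$
It is \emph{rigid} if $h=Af+b$ with a constant skew-symmetric matrix $A$ and a constant vector $b$. The pair $(f,g)$ is \emph{nowhere flat} if there is no $(a_0,a)\in\R\times\R^m$, other than zero, for which $a_0+a\cdot f$ and $a\cdot g$ vanish to infinite order at a common point. If $\Sigma$ and $f$ are analytic and $1,f_1,\dots,f_m$ are linearly independent, this holds for every $g$. Spherical harmonics on a ball are an example.

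\begin{theorem}\label{main}
Let $N\ge3$, and let $f,g\in C^\infty(\Sigma;\R^m)$ be a nowhere flat pair. The following are equivalent.
\begin{enumerate}
\item[(i)] There is a positive scalar $\gamma\in C^\infty(\overline\Omega)$ with $\Lambda_\gamma f=g$.
\item[(ii)] There is a symmetric, positive definite matrix field $\sigma\in C^\infty(\overline\Omega)$ with $\Lambda_\sigma f=g$.
\item[(iii)] For every $f$-monotone $h$,
\begin{equation}\label{mono}
\int_\Sigma g\cdot h\ge0,\quad\hbox{with equality only if $h$ is rigid};
\end{equation}
and for every $a\in\R^m\setminus\{0\}$,
\begin{equation}\label{hopf}
a\cdot g>0\quad\hbox{at each point of global maximum of }a\cdot f.
\end{equation}
\item[(iv)] There is a symmetric, strictly positive $k\in C^\infty(\Sigma\times\Sigma)$ with
$$
g(x)=L_kf(x):=\int_\Sigma k(x,y)\,(f(x)-f(y))\,dy.
$$
\end{enumerate}
In {\rm(i)} one can take $\gamma=1$ on $\Sigma$.
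\end{theorem}

Thus the maximum principle and the symmetry of $\Lambda_\gamma$ account for all the restrictions on such measurements. Although $\gamma\mapsto\Lambda_\gamma f$ is non-linear, the conditions on $g$ are linear inequalities, and they do not involve the interior of $\Omega$. The theorem is false for $N=2$, and the flatness hypothesis cannot be dropped (Section \ref{examples}). We obtain no bound on the contrast of $\gamma$.

The second part of the question has the following answer.

\begin{theorem}\label{value}
Let $N\ge3$, and let $f,g\in C^\infty(\Sigma;\R^m)$ with $\int_\Sigma g=0$. The infimum of \eqref{var} equals
$$
\mathcal M(f,g)=\sup\left\{\int_\Sigma g\cdot\Phi(f):\ \Phi:\R^m\to\R^m\hbox{ is $1$-Lipschitz}\right\}.
$$
It equals $\int_\Sigma f\cdot g$ if and only if $\int_\Sigma g\cdot\Psi(f)\ge0$ for all monotone Lipschitz maps $\Psi:\R^m\to\R^m$.
\end{theorem}

The number $\mathcal M(f,g)$ is the Kantorovich norm (\cite{Ci}) of the vector measure obtained by pushing $g$ forward under $f$.

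Theorem \ref{main} is proved in stages. Section \ref{duality} leads from (i) to (iv) by convexity. The substance of the theorem is the way back. Section \ref{networks} imitates a kernel by a network of wires, which gives approximate solutions and Theorem \ref{value}. Since \eqref{problem} is a Cauchy problem for an elliptic equation, small errors cannot be removed by adjusting $u$ alone. Section \ref{correction} shows that, under a non-degeneracy condition, the one function $\gamma$ can absorb the errors of all $m$ equations. Section \ref{completion} shows that this condition can always be arranged, and finishes the proof. Two auxiliary arguments are in Appendix \ref{appendix}.

Most work on this inverse problem concerns uniqueness and reconstruction for data known to come from a conductivity; see \cite{SU}, and \cite{AS}, \cite{Har} for finitely many measurements. The range has been described for planar resistor networks (\cite{CdV}, \cite{CIM}). It has been studied for planar domains and surfaces in \cite{IM}, \cite{HM}, and through the Born approximation in \cite{CMMS}. The positivity of the kernel of $\Lambda_\sigma$ is classical (see \cite{GKS}). The closest result on the side of sufficiency is due to Camar-Eddine and Seppecher (\cite{CS}), who showed that non-local Dirichlet forms in three dimensions are limits of isotropic diffusion energies. Section \ref{networks} follows their idea, which yields approximation only. The duality with monotone fields has a finite-dimensional counterpart for cable webs under tension (\cite{BMMS}). Finitely many \emph{numbers} were matched exactly by perturbing a conductivity in \cite{CHS}; here whole functions are matched. Our correction borrows Gromov's inversion of underdetermined operators through their adjoints (\cite[\S2.3.8]{Gr}), and is in the spirit of Corvino's gluing (\cite{Co}). We know of no earlier necessary and sufficient condition for \eqref{problem} with $N\ge3$ and general $m$.

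\section{A duality principle}\label{duality}
For a nowhere flat pair, each of (i)--(iv) forces $1,f_1,\dots,f_m$ to be linearly independent. Indeed, suppose $a\cdot f$ is constant and $a\ne0$. Then (i), (ii) and (iv) give $a\cdot g=0$, while \eqref{hopf} fails for one of $\pm a$. We assume this independence throughout the section.

Call $r:\Sigma\to\R^m$ \emph{balanced} if it is orthogonal to all rigid fields, that is, if $\int r=0$ and $\int f\otimes r$ is symmetric. For a continuous symmetric kernel $\kappa$ and $h\in L^1$,
\begin{equation}\label{form}
\int_\Sigma L_\kappa f\cdot h=\frac12\iint\kappa(x,y)\,(f(x)-f(y))\cdot(h(x)-h(y))\,dx\,dy.
\end{equation}
Hence $L_\kappa f$ is balanced. The converse also holds.

\begin{lemma}\label{kernel}
Every continuous balanced $r$ equals $L_\kappa f$ for a continuous symmetric $\kappa$ with $\|\kappa\|_\infty\le C\|r\|_\infty$, and $\kappa$ is smooth if $r$ is. The constant $C$ stays bounded under small uniform perturbations of $f$ and of the density of the surface measure.
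\end{lemma}
\begin{proof}
Replacing $(f,r)$ by $(Bf+b,Br)$ with $B$ invertible, we may assume that $\int f=0$ and that $\int f\otimes f$ is the identity. With $S=\int f\otimes r$, put
$$
\kappa(x,y)=f(x)\cdot Sf(y)-r(x)\cdot f(y)-r(y)\cdot f(x).
$$
Then $\int\kappa(x,y)\,dy=0$ and $\int\kappa(x,y)f(y)\,dy=-r(x)$.
\end{proof}

\begin{proposition}\label{easy}
In Theorem \ref{main}, {\rm(i)}$\Rightarrow${\rm(ii)}$\Rightarrow${\rm(iii)}$\Rightarrow${\rm(iv)}.
\end{proposition}
\begin{proof}
The first implication is trivial. Assume (ii), and fix $z\in\Omega$. Let a scalar $\varphi\in C^\infty(\Sigma)$ attain its maximum at $x$, and let $w\ge0$ solve $\dv(\sigma\nabla w)=0$ with boundary values $\varphi(x)-\varphi$. Hopf's barrier and Harnack's inequality give $\Lambda_\sigma\varphi(x)\ge c'w(z)$. The Poisson kernel with pole $z$ is bounded below. So there is $c>0$, independent of $\varphi$ and $x$, with
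$$
\Lambda_\sigma\varphi(x)\ge c\int_\Sigma(\varphi(x)-\varphi(y))\,dy=cL_1\varphi(x).
$$
This gives \eqref{hopf}.

The operator $B=\Lambda_\sigma-cL_1$ is a self-adjoint elliptic operator of order one. It annihilates constants, and $B\varphi\ge0$ at a maximum point of $\varphi$. Hence, for $s>0$, the operator $I+sB$ is injective, and so invertible, on $C^\infty(\Sigma)$. Its inverse $R_s$ is symmetric, preserves positivity and fixes constants. There is thus a symmetric measure $\pi_s\ge0$ on $\Sigma\times\Sigma$, whose marginals are the surface measure, such that
$$
\int\psi\,R_s\varphi=\iint\psi(x)\varphi(y)\,d\pi_s.
$$
Also $\|R_s\varphi-\varphi\|_\infty\le s\|B\varphi\|_\infty$, so $(f-R_sf)/s=R_sBf\to Bf$ uniformly as $s\to0$. If $h$ is $f$-monotone, the defining inequality holds at all pairs of Lebesgue points, hence $\pi_s$-a.e. Therefore
$$
\int Bf\cdot h=\lim_{s\to0}\frac1{2s}\iint(f(x)-f(y))\cdot(h(x)-h(y))\,d\pi_s\ge0,
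$$
and $\int g\cdot h\ge c\int L_1f\cdot h\ge0$. In case of equality, the integrand in \eqref{form} vanishes a.e. By Lemma \ref{kernel}, $h$ is then orthogonal to all continuous balanced fields, so it is rigid. This proves (iii).

Assume (iii). Since $\pm h$ is $f$-monotone for rigid $h$, the field $g$ is balanced. By Lemma \ref{kernel}, the fields $L_kf$ with $k$ continuous, symmetric and strictly positive form an open convex cone in the Banach space of continuous balanced fields. If $g$ is not in this cone, the Hahn--Banach theorem gives an $\R^m$-valued measure $\mu$ with
\begin{equation}\label{sep}
\int g\cdot d\mu\le0<\int L_kf\cdot d\mu\quad\hbox{for all such }k.
\end{equation}
The symmetric measure
$$
(f(x)-f(y))\cdot\big(d\mu(x)\,dy-dx\,d\mu(y)\big)
$$
is then non-negative. Write $d\mu=h\,dx+a\,d\mu_0$, where $|a|=1$ and $\mu_0\ge0$ is carried by a null set $X$. Restricting to $X^c\times X^c$ shows that $h$ is $f$-monotone. Restricting to $X\times X^c$ shows that, for $\mu_0$-a.e.\ $x$, the function $a(x)\cdot f$ is maximal at $x$. By (iii), the first inequality in \eqref{sep} forces $\mu_0=0$ and $h$ rigid. This contradicts the second inequality.

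So $g=L_kf$ with $k$ continuous and positive. Approximate $k$ uniformly by a smooth symmetric kernel, and remove the small smooth error with Lemma \ref{kernel}.
\end{proof}

\section{One explicit construction}\label{networks}
Let $t$ be the distance to $\Sigma$. For small $\tau$ we write $\Sigma_\tau=\{t=\tau\}$, and identify the collar
$$
\Omega_\tau=\{x\in\overline\Omega:t\le\tau\}
$$
with $\Sigma\times[0,\tau]$ along the normals. On $\Sigma$ we have $\partial_t=-\partial_\nu$.

Let $0<3\eta\le\tau$. Take a maximal $5\eta$-separated set $\{x_i\}\subset\Sigma$, and a Borel partition $\{V_i\}$ of $\Sigma$ with $V_i\subset B(x_i,6\eta)$. Let $B_i$ be the ball of radius $\eta$ centered at $(x_i,\tau)$, and let $B=\bigcup B_i$. For small $\tau$ the doubled balls are disjoint and lie in $\Omega$.

For $i<j$, join $B_i$ to $B_j$ by an arc in $\Omega\setminus\Omega_\tau$ that avoids the other closed balls. Since $N\ge3$, \emph{the arcs can be taken pairwise disjoint}. This is the step that fails in the plane. Thicken the arcs to smooth connected open sets $T_{ij}$, whose closures are still disjoint from each other, from $\Omega_\tau$, and from the other closed balls. The conductance
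$$
c_{ij}=\inf\left\{\int_{T_{ij}}|\nabla\varphi|^2:\ \varphi\in H^1(\Omega),\ \varphi=1\hbox{ on }B_i,\ \varphi=0\hbox{ on }B_j\right\}
$$
is positive by Poincar\'e's inequality. For $w\in H^1(\Omega)$, scalar or vector-valued, let $\av{w}_i$ be its mean over $B_i\cap\Omega_\tau$. We need three facts. Constants $C$ are independent of $\eta$, while $C_\eta$ may depend on the network.

First, the trace and Poincar\'e inequalities on the cylinders $(\Sigma\cap B(x_i,6\eta))\times(\tau-3\eta,\tau)$, which have bounded overlap, give
\begin{equation}\label{n1}
\sum_i\int_{V_i}|w(y,t)-\av{w}_i|^2\,dy\le C\eta\int_{\Omega_\tau}|\nabla w|^2,\qquad \tau-3\eta\le t\le\tau.
\end{equation}
Second, extend $w-\av{w}_i$ from $B_i$ to a function supported in the doubled ball, and subtract these extensions from $w$. The result is constant on each ball, so
\begin{equation}\label{n2}
\sqrt{c_{ij}}\,|\av{w}_i-\av{w}_j|\le\|\nabla w\|_{L^2(T_{ij})}+C_\eta\|\nabla w\|_{L^2(B)}.
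\end{equation}
Third, for a fixed $w\in C^\infty(\overline\Omega)$ there is $w^\eta\in H^1(\Omega)$, equal to $w$ on $\Sigma$ and to $w(x_i,\tau)$ on $B_i$, such that
\begin{equation}\label{n3}
\int_{\Omega_\tau}|\nabla(w^\eta-w)|^2\le C\eta,\qquad
\int_{T_{ij}}|\nabla w^\eta|^2\le(1+\eta)\,c_{ij}\,|w(x_i,\tau)-w(x_j,\tau)|^2.
\end{equation}
To obtain it, make $w$ constant on each $B_i$ with a cut-off in the doubled ball. The gradient stays bounded and changes on a set of volume $O(\eta)$. Then use another cut-off near each $\overline T_{ij}$ to replace the function by the appropriate affine function of an almost optimal $\varphi$.

\begin{proposition}\label{wires}
Let $\tau$ be small. Let $\gamma_*>0$ and $u_*$ be smooth on $\Omega_\tau$, with
$$
\dv(\gamma_*\nabla u_*)=0\hbox{ in }\Omega_\tau,\qquad -\gamma_*\partial_tu_*=L_ku_*\hbox{ on }\Sigma_\tau,
$$
where $k$ is a continuous, symmetric, positive kernel on $\Sigma_\tau$. Then there are positive $\gamma_n\in C^\infty(\overline\Omega)$, equal to $\gamma_*$ on $\Omega_{\tau/2}$, such that the solutions of
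$$
\dv(\gamma_n\nabla u_n)=0\hbox{ in }\Omega,\qquad u_n=u_*\hbox{ on }\Sigma,
$$
converge to $u_*$ in $C^\infty(\Omega_{\tau/3})$.
\end{proposition}
\begin{proof}
Put
$$
\E(w)=\int_{\Omega_\tau}\gamma_*|\nabla w|^2+\frac12\iint_{\Sigma_\tau\times\Sigma_\tau}k(x,y)\,|w(x)-w(y)|^2.
$$
The hypotheses are the Euler--Lagrange equations of $\E$. Hence $\E(w-u_*)=\E(w)-\E(u_*)$ whenever $w=u_*$ on $\Sigma$. Let $k_{ij}$ be the integral of $k$ over the copy of $V_i\times V_j$ in $\Sigma_\tau\times\Sigma_\tau$. For $s>0$ define
$$
\gamma=\gamma_*\mathbf 1_{\Omega_\tau}+\sum_{i<j}\frac{k_{ij}}{c_{ij}}\mathbf 1_{T_{ij}}+\frac1s\mathbf 1_B+s\mathbf 1_{\Omega\setminus\Omega_\tau},\qquad D(w)=\int_\Omega\gamma|\nabla w|^2.
$$
By \eqref{n1} and \eqref{n2}, for all $w\in H^1(\Omega;\R^m)$,
$$
\E(w)^{1/2}\le(1+C\sqrt\eta+C_\eta\sqrt s)\,D(w)^{1/2}.
$$
Applying \eqref{n3} to a smooth extension of $u_*$ gives
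$$
D(u_*^\eta)\le\E(u_*)+C\sqrt\eta+C_\eta s.
$$
Let $u$ minimize $D$ with the boundary values of $u_*$. Let $\eta\to0$, with $s=s(\eta)$ small enough. The two inequalities give $\limsup\E(u)\le\E(u_*)$, so $u\to u_*$ in $H^1(\Omega_\tau)$.

Finally, smooth each $\gamma$ outside $\Omega_{\tau/2}$, keeping its bounds. This changes $u$ arbitrarily little in $H^1$. In $\Omega_{\tau/2}$ the differences $u_n-u_*$ solve a fixed elliptic equation and vanish on $\Sigma$, so they tend to zero in $C^\infty(\Omega_{\tau/3})$.
\end{proof}

The same networks give the value of the variational problem.

\begin{proof}[Proof of Theorem \ref{value}]
If $(u,J)$ is admissible and $\Phi$ is $1$-Lipschitz, then
$$
\int_\Sigma g\cdot\Phi(f)=\int_\Omega J:\nabla(\Phi\circ u)\le\int_\Omega|J|\,|\nabla u|.
$$
For the opposite inequality take $\tau=3\eta$, $G_i=\int_{V_i}g$ and $d_{ij}=|f(x_i)-f(x_j)|$. Finite-dimensional duality gives
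$$
\inf\Big\{\sum_{i<j}|\pi_{ij}|d_{ij}:\ \pi_{ji}=-\pi_{ij}\in\R^m,\ \sum_j\pi_{ij}=G_i\Big\}
=\max\Big\{\sum_iG_i\cdot h_i:\ |h_i-h_j|\le d_{ij}\Big\}.
$$
By Kirszbraun's theorem $h_i=\Phi(f(x_i))$ for a $1$-Lipschitz $\Phi$. So we can choose $\pi$ with $\sum_{i<j}|\pi_{ij}|d_{ij}\le\mathcal M(f,g)+C\eta$.

By \eqref{n1} at $t=0$, \eqref{n2} and the Hahn--Banach theorem, there are $L^2$ fields $J_0$, $J_{ij}$, $J_{ij}'$, supported in $\Omega_\tau$, $T_{ij}$, $B$ respectively, such that for all $w\in H^1(\Omega;\R^m)$ and $\varphi\in H^1(\Omega)$,
\begin{align*}
\int J_0:\nabla w&=\int_\Sigma g\cdot w-\sum_iG_i\cdot\av{w}_i,&\|J_0\|_{L^2}&\le C\sqrt\eta,\\
\int(J_{ij}+J_{ij}')\cdot\nabla\varphi&=\av{\varphi}_i-\av{\varphi}_j,&\|J_{ij}\|_{L^2}&\le c_{ij}^{-1/2}.
\end{align*}
The field $J=J_0+\sum_{i<j}\pi_{ij}\otimes(J_{ij}+J'_{ij})$ satisfies $\int J:\nabla w=\int_\Sigma g\cdot w$, so it is admissible. Let $F$ be a smooth extension of $f$ that is independent of $t$ near $\Sigma$, and put $u=F^\eta$. Since $\nabla u=0$ on $B$, \eqref{n3} yields
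$$
\int_\Omega|\nabla u|\,|J|\le C\eta+(1+\eta)\sum_{i<j}|\pi_{ij}|d_{ij}.
$$
Letting $\eta\to0$ proves the formula.

For the last assertion, note that $\mathrm{id}-\Phi$ is monotone if $\Phi$ is $1$-Lipschitz. Conversely, if $\Psi$ is monotone and Lipschitz, then $\mathrm{id}-s\Psi$ has Lipschitz constant at most $1+O(s^2)$ as $s\downarrow0$.
\end{proof}

\section{A correction principle}\label{correction}
We now turn approximate solutions into exact ones. Consider maps $v=(v_0,\dots,v_m)$ and scalar potentials $q$ on a collar, and write $P=\Delta-q$. If $Pv=0$ and $v_0>0$, then
\begin{equation}\label{liouville}
\gamma=v_0^2,\qquad u=(v_1,\dots,v_m)/v_0
\end{equation}
satisfy $\dv(\gamma\nabla u)=0$. Every smooth solution of the conductivity equation arises in this way. A function is \emph{flat} if it vanishes to infinite order on $\Sigma$, and $(v,q)$ is a \emph{formal solution} if $Pv$ is flat.

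From now on $A$ denotes a constant skew-symmetric matrix of size $m+1$. Since $\dv((\nabla v)^TAv)=Pv\cdot Av$, the fluxes
$$
E_t(A)=\int_{\Sigma_t}\partial_tv\cdot Av
$$
satisfy
\begin{equation}\label{flux}
E_t(A)=E_0(A)+\int_{\Omega_t}Pv\cdot Av.
\end{equation}
They are conserved by exact solutions, and so are obstructions to gluing. We need a condition under which there are no others.

The adjoint of the linearization of $(v,q)\mapsto Pv$ is $w\mapsto(Pw,-w\cdot v)$. To collect the differential consequences of $Pw=0$ and $w\cdot v=0$, define
$$
b_0(w,v)=w\cdot v,\qquad b_{l+1}(w,v)=\Delta b_l(w,v)-b_l(Pw,v)-b_l(w,Pv).
$$
By induction, $b_l$ is a symmetric combination of products $\partial^\beta w\cdot\partial^{\beta'}v$, with coefficients polynomial in the derivatives of $q$, and
\begin{gather}
b_l(w,v)=2^l\,\nabla^lw:\nabla^lv+\hbox{terms of order less than $l$ in each of $w$, $v$},\label{top}\\
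b_l(w,v)=\Delta^l(w\cdot v)-\sum_{j<l}\Delta^{l-1-j}\big(b_j(Pw,v)+b_j(w,Pv)\big).\label{expand}
\end{gather}
By symmetry, $b_l(Av,v)=0$ for every $v$, whether or not it is a solution.

Suppose the components of $v$ are linearly independent on $\Sigma_t$. Let $\alpha_t(w)$ be the skew matrix $A$ that minimizes $\int_{\Sigma_t}|w-Av|^2$. For an integer $K\ge2$ put
$$
\T_t'w=\Big((\partial^\beta Pw)_{|\beta|\le K-2},\ (\partial^\beta b_l(w,v))_{l+|\beta|\le K}\Big)\Big|_{\Sigma_t},\qquad \T_tw=(\alpha_t(w),\T_t'w).
$$
These expressions depend only on $W=(\partial_t^jw|_{\Sigma_t})_{0\le j\le K}$. They define bounded operators from
$$
\HH=\prod_{j=0}^KH^{K-j}(\Sigma;\R^{m+1})
$$
to products of copies of $L^2(\Sigma_t)$ and, for $\T_t$, the space of skew matrices. We say that $(v,q)$ is \emph{free} if the components of $v$ are independent on $\Sigma$ and, for some $K$ and $C$,
\begin{equation}\label{free}
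\|W\|_\HH\le C\|\T_0W\|\quad\hbox{for all }W\in\HH.
\end{equation}
This property depends only on the Taylor expansion of $(v,q)$ along $\Sigma$. We write $\|\cdot\|_s$ for the norm of $C^s(\Omega_\tau)$.

\begin{proposition}\label{glue}
Let $(v_*,q_*)$ be a free formal solution with $E_0=0$. There are $\tau_0>0$ and an integer $M$ such that, for each $\eta>0$, some $\delta>0$ has the following property. If $\tau\le\tau_0$, $v\in C^\infty(\Omega_\tau)$, $v-v_*$ is flat, and
$$
\|v-v_*\|_M+\|\Delta v-q_*v\|_0\le\delta,
$$
then there is a smooth solution of $\Delta\tilde v=\tilde q\tilde v$ on $\Omega_\tau$ with $(\tilde v-v_*,\tilde q-q_*)$ flat and $\|\tilde v-v\|_0\le\eta$.

If, in addition, $\Delta v-q_*v$ and the fluxes $E_t$ of $v$ vanish for $t\ge\tau-\eta$, then $\tilde v=v$ near $\Sigma_\tau$.
\end{proposition}

For $(v,q)=(v_*,q_*)+U$, write $R(U)=\Delta v-qv$. If $U$ is flat, so is $R(U)$. Flat functions extend by zero to $\Sigma\times(-\infty,\tau]$, so they satisfy the interpolation inequalities between the norms $\|\cdot\|_s$ with constants independent of $\tau$. The proposition follows from the next lemma by a Nash--Moser iteration, which is written out in Appendix \ref{appendix}.

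\begin{lemma}\label{newton}
There are $\tau_0,\epsilon_0>0$ and an integer $s_0\ge2$ with the following property. For $\tau\le\tau_0$ and every flat $U\in C^\infty(\Omega_\tau)$ with $\|U\|_{s_0}\le\epsilon_0$, there is a smooth flat $Z$ with
\begin{gather}
\|Z\|_s\le C_s(1+\|U\|_{s+s_0})\quad\hbox{for all }s,\label{z1}\\
\|Z\|_0\le C\|R(U)\|_{s_0},\qquad\|R(U+Z)\|_0\le C\|R(U)\|_{s_0}^2.\label{z2}
\end{gather}
The constants do not depend on $\tau$ or $U$. If $R(U)$ and $E_t$ vanish for $t$ in an interval $(\tau',\tau]$, so does $Z$.
\end{lemma}
\begin{proof}
The operator $\T_t$ depends continuously, in norm, on $t$ and on finitely many derivatives of $(v,q)$. We may therefore assume that \eqref{free} holds uniformly for all the operators $\T_t$ that occur.

\emph{Construction.} Put $r=R(U)=Pv$ and
$$
\ell_t(w)=\int_{\Sigma_t}r\cdot(w-\alpha_t(w)v)-E_t\Big(\frac d{dt}\alpha_t(w)\Big).
$$
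This functional is given by integration of $w$ and $\partial_tw$ on $\Sigma_t$ against smooth densities, which are flat at $t=0$. It vanishes on every $w=Av$. By \eqref{flux},
\begin{equation}\label{ell}
\int_0^\tau\ell_t(w)\,dt=\int_{\Omega_\tau}r\cdot w
\end{equation}
for test functions $w$ supported in the interior of $\Omega_\tau$.

By \eqref{free} there is a unique $Y_t\in\HH$ with
\begin{equation}\label{normal}
\langle\T_tY_t,\T_tW\rangle=\ell_t(W)\quad\hbox{for all }W\in\HH.
\end{equation}
We check below that $Y$ is smooth. Write $\T'_tY_t=(X_\beta,X_{l\beta})$. For fixed $t$, apply \eqref{normal} to $w-Av$ with $A=\alpha_t(w)$. Since $\alpha_t(w-Av)=0$, $P(Av)=Ar$ and $b_l(Av,v)=0$, we get
$$
\ell_t(w)=\int_{\Sigma_t}\Big(\sum_\beta X_\beta\cdot\big(\partial^\beta Pw-\alpha_t(w)\partial^\beta r\big)+\sum_{l,\beta}X_{l\beta}\,\partial^\beta b_l(w,v)\Big).
$$
Substitute \eqref{expand}. Every term then contains derivatives of $Pw$, or derivatives of $w\cdot v$, or else is linear in each of $X$, $r$ and $w$. Integrate in $t$, use \eqref{ell}, and integrate by parts in each of these three groups. The result is
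$$
\int_{\Omega_\tau}r\cdot w=\int_{\Omega_\tau}\big(-z\cdot Pw+p\,v\cdot w+\rho\cdot w\big).
$$
Here $z$ and $p$ are linear differential expressions in $X$. The field $\rho$ is bilinear in finitely many derivatives of $X$ and $r$; its part coming from $\alpha_t$ involves an integral over $\Sigma_t$. All coefficients depend smoothly on finitely many derivatives of $(v,q)$ and on the Gram matrix of $v$ on $\Sigma_t$. Since $w$ is arbitrary, $r+Pz-pv=\rho$. With $Z=(z,p)$ this says
\begin{equation}\label{quadratic}
R(U+Z)=\rho-pz.
\end{equation}
On an interval where $r$ and $E_t$ vanish, $\ell_t=0$, and so $Z=0$.

\emph{Estimates.} Fix $s_1$ larger than the number of derivatives of $U$ in all the coefficients above and in those of $\T_t^*\T_t$. Put $\mu_j=1+\|U\|_{j+s_1}$, and take $s_0\ge s_1$. Interpolation gives $\mu_i\mu_j\le C\mu_{i+j}$, so the coefficients have $C^j$ norms at most $C\mu_j$. By \eqref{flux} and $E_0=0$, the densities of $\ell$ satisfy
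$$
\|\ell\|_j\le C\mu_j\min(1,\|r\|_j).
$$
Take finitely many vector fields spanning the tangent spaces of $\Sigma$, together with $\partial_t$. Let $|Y|_s$ be the supremum over $t$ of the $\HH$ norms of all derivatives of $Y$ of order at most $s$ along these fields. Equation \eqref{normal} reads $\T_t^*\T_tY_t=\ell_t$, and $\T_t^*\T_t:\HH\to\HH^*$ has a uniformly bounded inverse. Its $j$-fold commutators with the vector fields have the same orders, so they map $\HH$ to $\HH^*$ with norm at most $C\mu_j$. The method of difference quotients now shows that $Y$ is smooth, with
$$
|Y|_s\le C_s\Big(\|\ell\|_s+\sum_{j<s}\mu_{s-j}|Y|_j\Big).
$$
The differentiated equations at $t=0$ show that $Y$, and hence $Z$, is flat. By induction,
$$
|Y|_s\le C_s\,\mu_s\min(1,\|r\|_s).
$$
Sobolev's inequality on $\Sigma$, and the passage from $Y$ to $X$, $Z$ and $\rho$, cost a fixed number of derivatives. For $s_0$ large enough, \eqref{z1} and \eqref{z2} follow from the last bound and \eqref{quadratic}.
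\end{proof}

\section{The general case}\label{completion}
In view of \eqref{liouville}, we prescribe
\begin{equation}\label{cauchy}
v=(1,f),\qquad\partial_tv=(0,-g)\qquad\hbox{on }\Sigma.
\end{equation}
For any smooth $q$, the equation $Pv=0$ determines the whole Taylor expansion of $v$ in $t$. Borel's lemma then provides a formal solution $v_q$. We must choose $q$ so that it is free.

We shall argue with power series at a point of $\Sigma$. Take that point as origin, with inner normal along the $x_N$ axis. For a power series $\varphi$, let $G\varphi$ be the unique series divisible by $t^2$ with $PG\varphi=\varphi$. For a polynomial $\varphi$, let $G_0\varphi$ be the unique polynomial divisible by $x_N^2$ with $\Delta G_0\varphi=\varphi$. The \emph{leading part} of a non-zero series is its non-zero homogeneous part of lowest degree. Then
\begin{equation}\label{lead}
\hbox{if $\varphi$ has leading part $\varphi_0$, then $G\varphi$ has leading part $G_0\varphi_0$.}
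\end{equation}
Indeed, the leading part of $G\varphi$ is a non-zero multiple of $x_N^2$. It is therefore not harmonic, and its Laplacian must be $\varphi_0$. The following fact is proved in Appendix \ref{appendix}.

\begin{lemma}\label{wave}
Let $h$ be a harmonic polynomial with complex coefficients, let $e\ge0$ be an integer, and let $\zeta=(i\xi,s)$ with $\xi\in\R^{N-1}$ and $s>0$. If $G_0(hp)(\zeta)=0$ for every polynomial $p$ divisible by $x_N^e$, then $h=0$.
\end{lemma}

\begin{proposition}\label{exists}
Let $(f,g)$ be nowhere flat, with $1,f_1,\dots,f_m$ linearly independent. Then $(v_q,q)$ is free for some smooth $q$.
\end{proposition}
\begin{proof}
Because the pair is nowhere flat, the Taylor series of the components of $v_q$ at any point of $\Sigma$ are linearly independent, over $\R$ and hence over $\C$.

\emph{Step 1.} We find $q$ and $K$ such that
\begin{equation}\label{span}
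\hbox{the vectors }(\zeta\cdot\nabla)^lv_q(x),\ 0\le l<K,\hbox{ span }\C^{m+1}
\end{equation}
whenever $x\in\Sigma$ and $\zeta=-\nu(x)+i\xi$, with $\xi$ a unit tangent vector at $x$.

Let $\mathcal P$ be the compact manifold of triples $\omega=(x,\xi,a)$, where $a\in\C^{m+1}$ and $|a|=1$. Put
$$
F_l(\omega,q)=(\zeta\cdot\nabla)^l(a\cdot v_q)(x).
$$
Fix $\omega$ and center the coordinates at $x$. Let $h$ be the leading part of $a\cdot v_q$ for $q=0$. It is a non-zero harmonic polynomial, of degree $d$, say. Let $p$ be a real homogeneous polynomial of degree $e$. The derivative of $a\cdot v_q$ at $q=0$ in the direction $p$ is $G(p\,a\cdot v_q)$. By \eqref{lead}, the derivative of $F_l$ is zero for $l<d+e+2$, and it is $l!\,G_0(hp)(\zeta)$ for $l=d+e+2$. By Lemma \ref{wave}, there are infinitely many $e$ for which the last number is non-zero for some $p$.

These variations of the sequence $(F_l)$ start at different places, so they are linearly independent. Let $V$ be the space of real polynomials of degree at most $K$. For $K$ large, the map $V\ni q\mapsto(F_l(\omega,q))_{l<K}$ thus has real rank greater than $\dim\mathcal P$ at $q=0$. By compactness, one $K$ serves for all $\omega$ and all small $q\in V$. For small $q$, the common zero set of these $F_l$ in $\mathcal P\times V$ is therefore covered by countably many submanifolds of dimension less than $\dim V$. Its projection to $V$ has measure zero. Any small $q$ outside the projection satisfies \eqref{span}.

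\emph{Step 2.} Under \eqref{span}, the operator $\T_0'$ has injective principal symbol, in the sense of Douglis and Nirenberg with the orders given by $\HH$.

To see this, let $(\hat W_j)_{j\le K}$ be annihilated by the symbol at a unit vector $\xi$. The rows $\partial^\beta P$ with $|\beta|=K-2$ give $\hat W_{j+2}=\hat W_j$. So $\hat W_j=a_++(-1)^ja_-$ for some $a_\pm\in\C^{m+1}$. Put $\zeta_\pm=\mp\nu+i\xi$. By \eqref{top}, the remaining rows give
$$
\zeta_+^\beta\;a_+\cdot(\zeta_+\cdot\nabla)^lv_q+\zeta_-^\beta\;a_-\cdot(\zeta_-\cdot\nabla)^lv_q=0,\qquad|\beta|=K-l.
$$
The vectors $\zeta_\pm$ are linearly independent, so $a_\pm\cdot(\zeta_\pm\cdot\nabla)^lv_q=0$ for $l<K$. Applying \eqref{span} to $\zeta_+$ and $-\zeta_-$ gives $a_\pm=0$.

Since $\Sigma$ is a closed manifold, $\T'_0$ has closed range and a finite-dimensional kernel of smooth elements. Each element of the kernel is the $K$-jet of a formal solution $w$ of $Pw=0$, and is determined by its Cauchy data. Let $\mathcal N(q,K)$ be the space of these data. It decreases as $K$ increases. To obtain \eqref{free}, it suffices to arrange that $\mathcal N(q,K)$ contains only the data of the maps $Av_q$, because $\alpha_0$ is injective on these.

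\emph{Step 3.} Among all $(q,K)$ that satisfy \eqref{span}, with $q$ smooth and $K\ge2$, choose one for which $\dim\mathcal N(q,K)$ is least. Both \eqref{span} and $\mathcal N(q,K)$ involve only finitely many derivatives of $q$ on $\Sigma$. So there is $e$ such that neither changes when $q$ is replaced by $q'=q+t^e\varphi$, with $\varphi$ smooth. By minimality,
$$
\mathcal N(q',K')=\mathcal N(q,K)\quad\hbox{for all such $q'$ and all }K'\ge K.
$$
Fix Cauchy data in this space, and let $w_{q'}$ be the corresponding formal solution. The rows $\partial^\beta b_0$ show that $w_{q'}\cdot v_{q'}$ is flat for every $q'$. Differentiate this with respect to the potential, and write $v=v_q$, $w=w_q$. At each point of $\Sigma$ we get the identity of power series
\begin{equation}\label{variation}
v\cdot G(t^e\varphi w)+w\cdot G(t^e\varphi v)=0.
\end{equation}

Consider the power series in two sets of variables
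$$
S(x,y)=v(x)\cdot w(y)+w(x)\cdot v(y).
$$
Suppose it is non-zero, with leading part $S_0$. This polynomial is harmonic in $y$. Take for $\varphi$ a homogeneous polynomial, and put $p=x_N^e\varphi$. By \eqref{lead}, the part of \eqref{variation} of degree $\deg S_0+\deg p+2$ is
$$
G_0\big(S_0(x,\cdot)\,p\big)(x)=0.
$$
This polynomial identity also holds for complex $x$. Lemma \ref{wave} gives $S_0(\zeta,\cdot)=0$ for all $\zeta=(i\xi,s)$ with $s>0$. Hence $S_0=0$, a contradiction.

So $S=0$. Choose linear functionals $\lambda_j$ on power series, each involving finitely many coefficients, with $\lambda_j(v_i)=\delta_{ij}$. Applying them to $S$ in the variable $y$ gives $w=Av$ as power series, for some matrix $A$. Then $S=0$ reads $v(x)\cdot(A+A^T)v(y)=0$, so $A$ is skew.

We have shown that $\partial^\beta w(x)=A(x)\partial^\beta v(x)$ for all $\beta$ and all $x\in\Sigma$. The vectors $\partial^\beta v(x)$ span $\R^{m+1}$, so $A(x)$ is smooth. Tangential differentiation gives $(dA)\partial^\beta v=0$, hence $dA=0$. As $\Sigma$ is connected, $A$ is constant.
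\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{easy}, it remains to prove that (iv) implies (i). Let $g=L_kf$. Then $g$ is balanced, which says precisely that $E_0=0$ for the data \eqref{cauchy}.

\emph{An exact solution near the boundary.} Proposition \ref{exists} provides a free formal solution with these data. Its residual is flat, and so tends uniformly to zero on $\Omega_\tau$ as $\tau\to0$. The first part of Proposition \ref{glue}, with $v=v_*$, gives an exact solution on a thin collar with the same Taylor expansion along $\Sigma$. This solution is again free. From now on we call it $(v_*,q_*)$. After shrinking the collar, \eqref{liouville} turns it into a solution $(\gamma_*,u_*)$ of the conductivity equation with Cauchy data $(f,g)$.

\emph{Filling the interior.} On $\Sigma_\tau$ put $f_\tau=u_*$ and $g_\tau=-\gamma_*\partial_tu_*$. By \eqref{flux} we have $E_\tau=0$, so $g_\tau$ is balanced with respect to $f_\tau$. Transport $k$ to $\Sigma_\tau$. The balanced field $g_\tau-L_kf_\tau$ tends uniformly to zero as $\tau\to0$. By Lemma \ref{kernel}, for small $\tau$ we have $g_\tau=L_{k_\tau}f_\tau$ with a positive symmetric $k_\tau$. Fix such a $\tau$, smaller than the $\tau_0$ that Proposition \ref{glue} attaches to $(v_*,q_*)$. Let $\gamma_n$ and $u_n$ be given by Proposition \ref{wires}.

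\emph{Gluing.} Take a smooth $\chi(t)$ that vanishes near $0$ and equals $1$ for $t\ge\tau/6$. On $\Omega_{\tau/3}$ put
$$
v^n=\sqrt{\gamma_*}\,\big(1,\ u_*+\chi\,(u_n-u_*)\big).
$$
Then $v^n=v_*$ near $\Sigma$, and $v^n\to v_*$ in $C^\infty$. For $t\ge\tau/6$, the map $v^n$ coincides with $\sqrt{\gamma_n}(1,u_n)$. The latter solves a Schr\"odinger equation on all of $\Omega$, with potential $q_*$ in $\Omega_{\tau/2}$. Its fluxes $E_t$ vanish, by the divergence theorem in $\Omega\setminus\Omega_t$.

Apply Proposition \ref{glue} on $\Omega_{\tau/3}$, with $\eta<\min(\tau/6,\min\sqrt{\gamma_*})$ and $n$ large. We obtain an exact solution $\tilde v$ with data \eqref{cauchy} and $\tilde v_0>0$, which agrees with $\sqrt{\gamma_n}(1,u_n)$ near $\Sigma_{\tau/3}$. Extend it by this map to the rest of $\Omega$. Then \eqref{liouville} defines a smooth solution of \eqref{problem}, with $\gamma=1$ on $\Sigma$.
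\end{proof}

\section{Some examples}\label{examples}
For a single measurement the criterion is elementary.

\begin{corollary}
Let $N\ge3$ and $f,g\in C^\infty(\Sigma)$, and suppose that $df$ does not vanish to infinite order anywhere. Then $g=\Lambda_\gamma f$ for a smooth positive $\gamma$ if and only if
\begin{enumerate}
\item $\int_\Sigma g=0$, and $\int_{\{f>s\}}g>0$ for $\min f<s<\max f$;
\item $g>0$ where $f=\max f$, and $g<0$ where $f=\min f$.
\end{enumerate}
\end{corollary}
\begin{proof}
The second condition is \eqref{hopf}. The first follows from \eqref{mono} with $h=\pm1$ and $h=\mathbf 1_{\{f>s\}}$. Conversely, the level sets of $f$ are null. So an $f$-monotone $h$ equals $H(f)$ a.e., with $H$ non-decreasing on $(\min f,\max f)$. Since $\int g=0$, Fubini's theorem gives
$$
\int_\Sigma gh=\int\Big(\int_{\{f>s\}}g\Big)\,dH(s).
$$
This is positive unless $H$ is constant.
\end{proof}

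For several measurements, condition (iv) and Lemma \ref{kernel} give the following at once.

\begin{corollary}
Let $N\ge3$, and suppose that no non-trivial linear combination of $1,f_1,\dots,f_m$ vanishes to infinite order at a point. Then
$$
\{\Lambda_\gamma f:\gamma\in C^\infty(\overline\Omega),\ \gamma>0\}
$$
is a convex cone. It is open in the uniform norm among smooth balanced fields. If $\int_\Sigma f=0$, it contains $f$.
\end{corollary}

For the last assertion take $k$ constant. Thus, on an analytic boundary, every finite-dimensional space of analytic functions of mean zero lies in a single Steklov eigenspace of a conformally flat metric $\gamma^{2/(N-2)}dx^2$ with $\gamma=1$ on $\Sigma$. Compare \cite{Ja}, where finitely many Steklov eigenvalues are prescribed in a conformal class.

Two further examples show the role of the hypotheses in Theorem \ref{main}.

\emph{Flat data.} Let $m=1$, and let $f\not\equiv0$ have mean zero and vanish on an open subset of $\Sigma$. The pair $(f,f)$ satisfies (iv). It does not satisfy (ii), by unique continuation from that subset.

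\emph{The plane.} Let $\Omega$ be a disc and $m=1$. Let $f$ be analytic with exactly four zeros, positive on two arcs $I_1,I_2$ and negative on two arcs $I_1',I_2'$. Suppose that
$$
\max_{I_1}f>\max_{I_2}f,\qquad\min_{I_1'}f<\min_{I_2'}f.
$$
Take $k=\epsilon+k_0$, where $k_0\ge0$ is a sum of narrow symmetric bumps linking the two maximum points and linking the two minimum points. For small $\epsilon$, the current $g=L_kf$ satisfies $\int_{I_2}fg<0$ and $\int_{I_2'}fg<0$. Suppose $u$ solved \eqref{problem}. By planarity, either $I_1,I_2$ lie in different components of $\{u>0\}$, or $I_1',I_2'$ lie in different components of $\{u<0\}$. Test the equation with the restriction of $u$ to the component of $I_2$ in the first case, and of $I_2'$ in the second. The corresponding integral is then positive, a contradiction.

\section{Appendix. Auxiliary results}\label{appendix}
\begin{proof}[Proof of Lemma \ref{wave}]
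For a polynomial $\varphi$ put $\varphi^\sharp(X)=\varphi(iX',X_N)$, where $X=(X',X_N)\in\R^N$. Then $(G_0\varphi)^\sharp$ solves the wave equation
$$
(\partial_N^2-\Delta')\psi=\varphi^\sharp
$$
with zero Cauchy data on $X_N=0$. The value of the solution at $X_0=(\xi,s)$ depends continuously on the source in $C^\infty(\R^N)$. Every test function supported in $\{X_N>0\}$ is a limit, in that space, of polynomials divisible by $X_N^e$.

Let $\Gamma$ be the forward fundamental solution. The hypothesis now gives $h^\sharp(X)\,\Gamma(X_0-X)=0$ in $\{X_N>0\}$. The support of $\Gamma$ contains the surface of the forward light cone. Hence the polynomial $h^\sharp(X_0+Y)$ vanishes on a segment of each generator of the cone $Y_N=\pm|Y'|$, and so on the whole cone. Division with remainder in the variable $Y_N$ shows that it is divisible by $Y_N^2-|Y'|^2$. Therefore $h(\zeta+y)$ is divisible by $y_1^2+\dots+y_N^2$. The only harmonic polynomial with this property is zero.
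\end{proof}

The iteration that follows is Moser's (\cite{Mo}), with an approximate inverse as in \cite{Ze}. We include it because we need control of supports and uniformity in $\tau$.

\begin{proof}[Proof of Proposition \ref{glue}]
Take $\tau_0,\epsilon_0,s_0$ from Lemma \ref{newton}. Put $a=2s_0+2$ and $b=s_0+6$, and fix an integer
$$
M\ge\max\{2+(a+b)s_0,\ a+s_0+2b+3\}.
$$
We define smoothing operators $S_\theta$, for large $\theta$, on flat functions extended by zero to $t<0$. Use a partition of unity on $\Sigma$, and in each chart convolve at scale $1/\theta$. The kernel is smooth, is compactly supported in $\{0<t<1\}$, has integral one, and has vanishing moments of orders $1$ to $M$. The value of $S_\theta Z$ at level $t$ involves only the levels in $[t-1/\theta,t]$. Hence $S_\theta$ preserves flatness and, uniformly in $\tau$,
$$
\|S_\theta Z\|_{s+j}\le C_{s,j}\,\theta^{j}\|Z\|_s\quad(s,j\ge0),\qquad\|Z-S_\theta Z\|_2\le C\theta^{2-s}\|Z\|_s\quad(2\le s\le M).
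$$

Let $\theta_0$ be large, $\theta_{j+1}=\theta_j^{3/2}$, and $\delta=\theta_0^{-b}$. Put
$$
U_0=(v-v_*,0),\qquad U_{j+1}=U_j+S_{\theta_j}Z_j,
$$
where $Z_j$ is given by Lemma \ref{newton} for $U_j$. We claim that
\begin{equation}\label{induction}
\|U_j\|_{s_0}\le\epsilon_0,\qquad1+\|U_j\|_M\le\theta_j^a,\qquad\|R(U_j)\|_0\le\theta_j^{-b}.
\end{equation}
This holds for $j=0$. Suppose it holds up to $j$. By \eqref{z1},
\begin{equation}\label{high}
1+\|U_{j+1}\|_s\le C_s\theta_j^{s_0}(1+\|U_j\|_s),\qquad s\ge s_0.
\end{equation}
Since $a+s_0=3a/2-1$, this gives the second bound for $j+1$.

Next, $\|R(U_j)\|_{M-2}\le C\theta_j^a$, so interpolation gives $\|R(U_j)\|_{s_0}\le C\theta_j^{1-b}$. By \eqref{z2},
\begin{equation}\label{low}
\|U_{j+1}-U_j\|_{s_0}\le C\theta_j^{s_0+1-b}\le\theta_j^{-1}.
\end{equation}
Summing these increments gives the first bound. For the third,
\begin{align*}
\|R(U_{j+1})\|_0&\le\|R(U_j+Z_j)\|_0+C\|Z_j-S_{\theta_j}Z_j\|_2\\
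&\le C\theta_j^{2-2b}+C\theta_j^{2+s_0-M+a}\le\theta_j^{-3b/2}.
\end{align*}
This proves \eqref{induction}.

For each fixed $s$, \eqref{high} shows that $\theta_j^{-a}(1+\|U_j\|_s)$ is eventually decreasing, hence bounded. The exponent $a$ does not depend on $s$. Interpolating with \eqref{low}, we find that $U_j$ converges in every $C^s$. The limit $U$ is flat and satisfies $R(U)=0$. Put $(\tilde v,\tilde q)=(v_*,q_*)+U$. If $\theta_0$ is so large that $\sum\theta_j^{-1}<\eta$, then $\|\tilde v-v\|_0\le\eta$.

Finally, suppose that the residual and the fluxes of the $j$-th iterate vanish for $t>\tau_j$. Then $Z_j=0$ there, so $U_{j+1}=U_j$ for $t>\tau_j+\theta_j^{-1}$. The residual and the fluxes of the next iterate therefore vanish in this smaller region. Starting from $\tau-\eta$, we conclude that $U=U_0$ for $t>\tau-\eta+\sum\theta_j^{-1}$.
\end{proof}

\end{document}
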